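# The cost of line search memory in an inexact SQCQP method for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In his experiments with the inexact sequential quadratically constrained quadratic programming (SQCQP) method, Kato shifts the Hessian of the objective by a multiple of the length of the previous search direction. We determine the worst-case complexity of this method on convex programs with a Slater point and Lipschitz Hessians, assuming bounded iterates and directions. With the monotone line search, it reaches accuracy $\epsilon$ in $\Theta(\epsilon^{-1/2})$ iterations without knowing any Lipschitz constant. The max-type nonmonotone line search keeps this order if it remembers one earlier iterate. For every fixed memory of two or more, the complexity becomes $\Theta(\epsilon^{-1})$, and nonoptimal accumulation points can occur. Any fixed damping of the maximum restores the order $\epsilon^{-1/2}$. We also show that Kato's second nonmonotone line search, which remembers only objective values, can cycle between two nonoptimal points.

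*AMS* 2020 *Mathematics Subject Classification.* 90C25, 90C55, 90C60, 65K05.

*Key words and phrases.* Convex programming, SQCQP method, nonmonotone line search, regularized Newton method, worst-case complexity.

## §1. Introduction

Let $f,g_1,\dots,g_m$ be convex functions on $\mathbf R^n$ with locally Lipschitz Hessians. We study the problem

$$
\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0\quad(i=1,\dots,m).\tag{1.1}
$$

An SQCQP method computes a direction $d_k$ from quadratic models of the objective and the constraints, and sets $x_{k+1}=x_k+\alpha_kd_k$ after a line search on a penalty function. Fukushima, Luo and Tseng [5] used a Slater point to keep the subproblems feasible. Kato, Narushima and Yabe [11] allowed inexact subproblem solutions. Kato [10] added two nonmonotone line searches. The first is the max rule of Grippo, Lampariello and Lucidi [7], and the second applies the maximum to the objective only.

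The theory in [10] requires the matrices $B_k$ of the objective model to be uniformly positive definite. The experiments there use

$$
B_k=\nabla^2f(x_k)+\delta_kI,\qquad \delta_k=t\|d_{k-1}\|\quad(k\ge1),\tag{1.2}
$$

which need not be. They also show that memory can be expensive: in Table 9 of [10], a run of 12 iterations with the monotone search takes 329 with the max rule. We therefore ask how fast the method with (1.2) is, and whether memory changes the order of its complexity.

Rule (1.2) resembles the cubic Newton method of Nesterov and Polyak [13], whose shift is proportional to the length of the *current* step and whose global rate is $O(k^{-2})$. The lagged shift does not track that shift, however. For a linear objective without constraints we have $t\|d_{k-1}\|\|d_k\|=\|\nabla f\|$, so the lengths alternate between two values that may be far apart.

Mishchenko [12] and Doikov and Nesterov [4] obtained the rate $O(k^{-2})$ with an explicit shift based on the gradient norm. For functional constraints, Doikov and Nesterov [3] obtained it with cubic terms scaled by Lipschitz constants, and they accelerated their method to $O(k^{-3})$. The adaptive interior point method of Hamad and Hinder [8] needs no such constants. It takes $\tilde O(\epsilon^{-2/3})$ iterations, each cheaper than an SQCQP iteration.

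For the max rule, Cartis, Sampaio and Toint [2] proved that gradient-related methods have the same order of complexity as with a monotone search. Grapiglia and Sachs [6] obtained that order for a wide class of nonmonotone rules.

In this paper, we show that the situation is different for (1.2). Table 1 lists our results. They hold under the Slater condition and the boundedness assumption of Section 2, and $\bar M$ is the fixed number of earlier iterates remembered.

**Table 1: Worst-case behavior of the method with (1.2)**

| Line search | Iterations to reach accuracy $\epsilon$ | Accumulation points |
|---|---|---|
| monotone, or damped max rule | $\Theta(\epsilon^{-1/2})$ | all optimal |
| max rule, $\bar M=1$ | $\Theta(\epsilon^{-1/2})$ | all optimal |
| max rule, $\bar M\ge2$ | $\Theta(\epsilon^{-1})$ | one is optimal, others need not be |
| objective-only rule, $\bar M\ge1$ | may be infinite | possibly none optimal |

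The order $\epsilon^{-1/2}$ equals that of the unaccelerated methods in [3, 13] and improves on the iteration count in [8]. Here it is attained with one inexact quadratically constrained subproblem per iteration and any $t>0$. To our knowledge, this is the first such bound for a line search SQCQP method, and the third row is the first proof that the max rule can worsen the complexity exponent of a Newton-type method on convex problems. The last row shows that Theorem 3 of [10] fails for Algorithm NISQCQP2.

Section 2 describes the method. Section 3 proves the upper bounds, and Section 4 gives the lower bounds and counterexamples. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm.

## §2. Inexact SQCQP method with the lagged regularization

We assume throughout that (1.1) has an optimal solution, with value $f_*$, and that a point $\bar x$ with $\bar g_i:=g_i(\bar x)<0$ for all $i$ is given. Put

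$$
p(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad \theta_r=f+rp,\qquad E(x)=\max\{f(x)-f_*,\,p(x)\}.
$$

The first index $k$ with $E(x_k)\le\epsilon$ is denoted by $N(\epsilon)$. The models at $x_k$ are

$$
\begin{aligned}
F_k(d)&=\nabla f(x_k)^Td+\tfrac12d^T\nabla^2f(x_k)d,\\
q_{k,i}(d)&=g_i(x_k)+\nabla g_i(x_k)^Td+\tfrac12(\gamma_k)_i\,d^T\nabla^2g_i(x_k)d.
\end{aligned}
$$

The switches $(\gamma_k)_i\in\{0,1\}$ come from the following rule of [5], in which $0\le\phi<\psi<1$.

**Algorithm Gamma**

**Step 1** Put $\kappa_i=(\bar x-x_k)^T\nabla^2g_i(x_k)(\bar x-x_k)$ and $I_k=\{i\mid g_i(x_k)\ge\phi\bar g_i\}$. Compute

$$
\beta_1=\max_{i:\,g_i(x_k)>0}\frac{g_i(x_k)}{g_i(x_k)-\psi\bar g_i},\quad
\beta_2=\min\Big\{1,\min_{i\in I_k}\frac{g_i(x_k)-\psi\bar g_i}{\kappa_i}\Big\},\quad
\beta_3=\min\Big\{\beta_2,\min_{i\notin I_k}\frac{2(\phi-\psi)\bar g_i}{\kappa_i}\Big\}.
$$

An empty maximum is $-\infty$. An empty minimum, or a fraction with $\kappa_i=0$, is $+\infty$.

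**Step 2** Set $(\gamma_k)_i=1$ if $i\in I_k$ and $2\beta_1<\beta_2$, or if $i\notin I_k$ and $2\beta_1<\beta_3$. Otherwise set $(\gamma_k)_i=0$.

The subproblem is to minimize $F_k(d)+\frac12\delta_k\|d\|^2$ subject to $q_{k,i}(d)\le0$ for all $i$. Write

$$
L_k(d)=f(x_k)+F_k(d)+\sum_i(\lambda_{k+1})_i\,q_{k,i}(d).
$$

As in [10, 11], a pair $(d_k,\lambda_{k+1})$ with $\lambda_{k+1}\ge0$ is accepted if, for all $i$,

$$
\|\nabla L_k(d_k)+\delta_kd_k\|\le\varepsilon_{1,k}\|d_k\|,\qquad
|(\lambda_{k+1})_i\,q_{k,i}(d_k)|\le\varepsilon_{2,k}\|d_k\|^2,\qquad q_{k,i}(d_k)\le0.\tag{2.1}
$$

We allow any nonnegative tolerances with $\varepsilon_{1,k}+m\varepsilon_{2,k}\le\delta_k/2$. This includes the relative tolerances in Section 4 of [10]. The absolute tolerances used there are set to zero.

Let $M(k)=\min\{k,\bar M\}$ and $G_k=B_k+\frac12\sum_i(\lambda_{k+1})_i(\gamma_k)_i\nabla^2g_i(x_k)$. The line search condition is

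$$
\theta_{r_k}(x_k+\alpha d_k)\le(1-\varrho)\theta_{r_k}(x_k)+\varrho\max_{0\le j\le M(k)}\theta_{r_k}(x_{k-j})-\nu\alpha\,d_k^TG_kd_k.\tag{2.2}
$$

The value $\varrho=0$ gives the monotone search, and $\varrho=1$ gives the max rule of Algorithm NISQCQP1 in [10]. Values $0<\varrho<1$ give a damped max rule, an idea found in Amini, Ahookhosh and Nosratipour [1]. Algorithm NISQCQP2 in [10] uses instead the objective-only rule

$$
\theta_{r_k}(x_k+\alpha d_k)\le\max_{0\le j\le M(k)}f(x_{k-j})+r_kp(x_k)-\nu\alpha\,d_k^TG_kd_k.\tag{2.3}
$$

**Algorithm LSQCQP**

**Step 0** Choose $x_0$, positive numbers $t,\delta_0,r_{-1},\omega$, numbers $\nu\in(0,1/2)$, $\tau\in(0,1)$, $\varrho\in[0,1]$, and an integer $\bar M\ge1$. Set $k=0$.

**Step 1** Compute $\gamma_k$ by Algorithm Gamma and $B_k$ by (1.2).

**Step 2** Find $(d_k,\lambda_{k+1})$ satisfying (2.1). If $d_k=0$, stop; then $x_k$ is optimal.

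**Step 3** Set $r_k=\max\{r_{k-1},\|\lambda_{k+1}\|_1+\omega\}$.

**Step 4** Let $\alpha_k$ be the largest of $1,\tau,\tau^2,\dots$ that satisfies (2.2).

**Step 5** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

We keep the boundedness and smoothness parts (G3)–(G5) of Assumption Global in [10] and drop uniform positive definiteness.

**Assumption Bounded**

**(B1)** A compact convex set $\mathcal L$ contains $\bar x$, an optimal solution, and all points $x_k$ and $x_k+d_k$.

**(B2)** A constant $K\ge1$ bounds the diameter of $\mathcal L$ and the numbers $1/|\bar g_i|$. On $\mathcal L$, it also bounds the gradients, the Hessians, and the Lipschitz constants of the Hessians of $f,g_1,\dots,g_m$.

**Remark 1.** If the affine constraints of (1.1) define a bounded polyhedron, then (2.1) places every $x_k+d_k$ in it. The assumption then holds automatically, with $K$ determined by the problem, $\bar x$ and $x_0$.

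Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ and the parameters of the algorithm. They do not depend on $\varrho$ or $\bar M$ unless we say so.

## §3. Complexity of the method

Assumption Bounded is in force throughout this section. Put

$$
a_k=\|d_k\|,\qquad a_{-1}=\delta_0/t,\qquad s_k=\alpha_ka_k,\qquad P_k=r_kp(x_k)-F_k(d_k).
$$

Thus $\delta_k=ta_{k-1}\le C$ for all $k\ge0$. The last condition in (2.1) gives $p(x_k)\le Ka_k$. We call iteration $k$ *full* if $(\gamma_k)_i=1$ for all $i$.

The first lemma is a uniform version of the feasibility argument in [5].

**Lemma 1.** (i) *If iteration $k$ is not full, then $p(x_k)\ge c$ and $a_k\ge c$.*

(ii) *There is $\beta\in(0,1]$ such that $q_{k,i}(\beta(\bar x-x_k))\le-c$ for all $i$.*

*Proof.* Write $g_i=g_i(x_k)$. We have $\kappa_i\le K^3$, and $g_i-\psi\bar g_i\ge(\psi-\phi)/K$ for $i\in I_k$. Hence $\beta_2\ge\beta_3\ge c$. Since $\beta_1\le Kp(x_k)/\psi$, (i) follows.

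For (ii), take $\beta=1$ if $\beta_2\le2\beta_1$, take $\beta=\beta_2$ if $\beta_3\le2\beta_1<\beta_2$, and take $\beta=\beta_3$ otherwise. By convexity,

$$
q_{k,i}(\beta(\bar x-x_k))\le(1-\beta)g_i+\beta\bar g_i+\tfrac12(\gamma_k)_i\beta^2\kappa_i.
$$

The right side is at most $\beta(1-\psi)\bar g_i\le-c$ in each of the following cases.

- If $(\gamma_k)_i=0$, then $\beta=1$ or $g_i\le0$.
- If $(\gamma_k)_i=1$ and $i\in I_k$, then $\beta\kappa_i\le g_i-\psi\bar g_i$ and $g_i\le\frac\beta2(g_i-\psi\bar g_i)$.
- If $(\gamma_k)_i=1$ and $i\notin I_k$, then $g_i\le0$ and $\frac12\beta\kappa_i\le(\phi-\psi)\bar g_i$. □

In particular, the subproblem has an exact primal-dual solution, so Step 2 can be carried out. The next lemma bounds the penalty parameter and the predicted decrease $P_k$.

**Lemma 2.** *We have $r_k\le C$ and*

$$
P_k\ge\omega p(x_k)+\tfrac12d_k^TG_kd_k\ge\tfrac12\delta_ka_k^2.\tag{3.1}
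$$

*Proof.* Let $W_k$ be the positive semidefinite Hessian of $L_k$. Expanding $L_k$ at $d_k$ and using (2.1), we get, for every $h$,

$$
L_k(h)\ge\theta_{r_k}(x_k)-P_k+\tfrac12\delta_ka_k^2-\tfrac32\delta_ka_k\|h\|+\tfrac12(h-d_k)^TW_k(h-d_k).\tag{3.2}
$$

Note that $\theta_{r_k}(x_k)-P_k=f(x_k)+F_k(d_k)$. For the vector $h=\beta(\bar x-x_k)$ of Lemma 1, inequality (3.2) gives

$$
c\|\lambda_{k+1}\|_1\le F_k(h)-F_k(d_k)+\tfrac32\delta_ka_k\|h\|\le C.
$$

Thus $r_k\le C$. For $h=0$, we use $L_k(0)\le\theta_{r_k}(x_k)-\omega p(x_k)$ and $\delta_ka_k^2\le d_k^TG_kd_k\le\delta_ka_k^2+d_k^TW_kd_k$ to obtain (3.1). □

For $0\le\alpha\le1$, convexity gives $F_k(\alpha d_k)\le\alpha F_k(d_k)$ and $q_{k,i}(\alpha d_k)\le(1-\alpha)p(x_k)$. Taylor's theorem therefore yields

$$
\theta_{r_k}(x_k+\alpha d_k)\le\theta_{r_k}(x_k)-\alpha P_k+
\begin{cases}C(\alpha a_k)^3&\text{if iteration }k\text{ is full},\\ C(\alpha a_k)^2&\text{otherwise.}\end{cases}\tag{3.3}
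$$

We measure progress by the gap

$$
\Delta_k(x)=\theta_{r_k}(x)-\min_{y\in\mathcal L}\theta_{r_k-\omega}(y)\qquad(x\in\mathcal L).
$$

It satisfies $\max\{f(x)-f_*,\,\omega p(x)\}\le\Delta_k(x)\le C$. Moreover,

$$
\Delta_{k+1}(x)\le\Delta_k(x)+(r_{k+1}-r_k)p(x)\le\Big(1+\frac{r_{k+1}-r_k}{\omega}\Big)\Delta_k(x).
$$

Hence $\exp(-r_k/\omega)\Delta_k(x)$ is nonincreasing in $k$ for each $x$.

The third lemma compares the model with points on a segment leading to a minimizer, as in [3, 13].

**Lemma 3.** *We have*

$$
P_k\ge c\,\Delta_k(x_k)\min\{a_k,\sqrt{\Delta_k(x_k)}\},\tag{3.4}
$$

$$
\Delta_k(x_k+d_k)\le Ca_k\max\{a_{k-1},a_k\}.\tag{3.5}
$$

*Proof.* Let $y$ attain the minimum in the definition of $\Delta_k$. For $x\in\mathcal L$ and $\beta\in[0,1]$, put $h=x+\beta(y-x)-x_k$. Since $(\gamma_k)_i\le1$ and $\|\lambda_{k+1}\|_1\le r_k-\omega$, Taylor's theorem and convexity give

$$
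L_k(h)\le\theta_{r_k-\omega}(x_k+h)+C\|h\|^3\le\theta_{r_k}(x)-\beta\Delta_k(x)+C\|h\|^3.
$$

Combining this with (3.2), we get

$$
\beta\Delta_k(x)\le\theta_{r_k}(x)-\theta_{r_k}(x_k)+P_k+\tfrac32\delta_ka_k\|h\|+C\|h\|^3.\tag{3.6}
$$

First take $x=x_k$ and $\beta=c\min\{a_k,\sqrt{\Delta_k(x_k)}\}$ with $c$ small. Then $\|h\|\le K\beta$, so the cubic term is at most $\beta\Delta_k(x_k)/2$. By (3.1), $\delta_ka_k\|h\|\le CP_k$. This proves (3.4).

If iteration $k$ is not full, (3.5) follows from $a_k\ge c$. Otherwise take $x=x_k+d_k$ and $\beta=a_k/K$, so that $\|h\|\le2a_k$. By (3.3) with $\alpha=1$, the right side of (3.6) is at most $3\delta_ka_k^2+Ca_k^3$. This proves (3.5). □

Now define

$$
e_k=C_0^{-1}\exp(-r_k/\omega)\Delta_k(x_k),\qquad R_k=\max_{0\le j\le M(k)}e_{k-j},\qquad w_k=s_ka_{k-1}a_k,
$$

where the constant $C_0$ is chosen so that $e_k\le1$. Then $E(x_k)\le Ce_k$. If the algorithm stops at $x_k$, we put $x_j=x_k$ and $e_j=a_j=s_j=0$ for $j\ge k$. The next lemma remains true with this convention, and it contains all that we shall use about the algorithm.

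**Lemma 4.** *The line search terminates, $\{R_k\}$ is nonincreasing, and there is a constant $c_0>0$ such that the following hold for all $k$.*

(a) $e_{k+1}\le(1-\varrho)e_k+\varrho R_k-cw_k$.

(b) $e_{k+1}\le e_k+Cs_k^3$.

(c) $s_k\ge c\min\{a_k,\sqrt{a_{k-1}a_k}\}$ *and* $s_ka_k\ge c\min\{a_k^2,e_k\}$.

(d) $e_k\le C\min\{a_{k-1},a_k\}$.

(e) *If $a_k\le c_0\sqrt{e_k}$, then $e_{k+1}\le e_k-ca_ke_k$ and $e_{k+1}\le Ca_k\max\{a_{k-1},a_k\}$.*

*Proof.* By (3.1), $\nu d_k^TG_kd_k\le2\nu P_k$. So $\alpha$ is accepted whenever the last term of (3.3) is at most $(1-2\nu)\alpha P_k$. In a full iteration this gives

$$
s_k\ge c\min\{a_k,\sqrt{P_k/a_k}\}.\tag{3.7}
$$

In any other iteration, $a_k\ge c$ and $P_k/a_k\ge\omega p(x_k)/K\ge c$. Hence $s_k\ge c$, and (3.7) holds again. Inserting (3.1) and (3.4) into (3.7) gives (c).

In the remaining estimates we pass from $\Delta_k$ to $e_k$ by using the monotonicity of $\exp(-r_k/\omega)\Delta_k(x)$. Condition (2.2) and $\alpha_kd_k^TG_kd_k\ge tw_k$ give (a), which implies $R_{k+1}\le R_k$. Inequality (3.3) gives (b), because $s_k\ge c$ when the iteration is not full.

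By (3.5) and the Lipschitz continuity of $\theta_{r_k}$, we have $\Delta_k\le Ca_k$ on the segment from $x_k$ to $x_k+d_k$. Thus $e_k,e_{k+1}\le Ca_k$. Together with $e_0\le Ca_{-1}$, this gives (d).

Finally, let $a_k\le c_0\sqrt{e_k}$ with $c_0$ small. The iteration is full by Lemma 1, and (3.4) gives $P_k\ge ca_ke_k\ge ca_k^3/c_0^2$. By (3.3), the unit step is accepted and reduces $\theta_{r_k}$ by at least $P_k/2$. This and (3.5) prove (e). □

The guaranteed decrease $w_k$ can be very small in a single iteration. We shall see that this happens at a long step only when that step is much shorter than an earlier long step. Such losses telescope after taking logarithms. Put

$$
\hat w_k=\begin{cases}w_k&\text{if }e_{k+2}\le e_{k+1},\\ \min\{w_k,w_{k+1}\}&\text{otherwise.}\end{cases}
$$

**Lemma 5.** *Let $0<R\le1$ and $0\le\epsilon\le R$. Let $J$ be a finite set of consecutive indices such that $\epsilon\le e_k\le R$ for $k\in J$, and $\max\{e_k,e_{k+1}\}>R/2$ whenever $k,k+1\in J$. Then*

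$$
|J|\le C\log\frac2R+\frac C\Gamma\sum_{k\in J}\hat w_k,\qquad
\Gamma=\max\big\{R^{5/3},\ \min\{R^{3/2},\epsilon R^{1/3}\}\big\}.
$$

*Proof.* We classify the indices of $J$ other than its first and last. Such an index $k$ is *low* if $e_k<R/4$, and *high* otherwise. It is *short* if $a_k\le c_1\sqrt R$, and *long* otherwise. The small constant $c_1\le c_0/2$ is fixed in the next two paragraphs.

If $k$ is low, then $e_{k-1},e_{k+1}>R/2$. By (b) and (d),

$$
a_k\ge s_k\ge cR^{1/3},\qquad a_{k-1}\ge cR.\tag{3.8}
$$

So every low index is long if $c_1$ is small. Every short index is therefore high, and (e) applies to it.

If $k-1$ and $k$ are both short, then (e) gives $e_{k+1}\le Cc_1^2R<R/4$ for small $c_1$. Hence no three consecutive indices are short.

Fix $b\in\{R^{1/2},R^{1/3}\}$ and put

$$
\hat a_k=\max\{a_k,b\},\qquad \Gamma_b=\min\big\{R^2/b,\ R^{1/3}\max\{Rb,\epsilon\}\big\},\qquad \chi(v)=\min\{v,v^{3/2}\}.
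$$

We claim that, for a long index $k$ and a number $A\ge b$,

$$
a_{k-1}\ge ce_k/A\quad\Longrightarrow\quad w_k\ge c\,\Gamma_b\,\chi(v),\qquad v=\hat a_k/A.\tag{3.9}
$$

There are three cases.

- Suppose $k$ is low. Then (3.8) gives $a_k\ge c\hat a_k$ and $a_{k-1}\ge c\max\{Rb,\epsilon\}/A$. Hence $w_k\ge cR^{1/3}\max\{Rb,\epsilon\}v$.
- Suppose $k$ is high and $a_k\le b$. Then (c) gives $s_ka_k\ge cR$. Hence $w_k\ge cR^2/A=c(R^2/b)v$.
- Suppose $k$ is high and $a_k>b$. Then $a_{k-1}a_k\ge cRv$, and (c) gives $s_k\ge c\sqrt R\min\{1,\sqrt v\}$. Hence $w_k\ge cR^{3/2}\chi(v)\ge c(R^2/b)\chi(v)$.

This proves (3.9). If $k-1$ is long, then $a_{k-1}>c_1\sqrt R\ge c_1e_k/b$, so (3.9) applies with every $A\ge b$.

Call $k$ *inner* if $k-1,k,k+1$ are all long. Applying (3.9) to $k$ and $k+1$ with $A=b$, we get $\hat w_k\ge c\Gamma_b$ for every inner index.

Call $k$ *terminal* if $k$ is long and $k+1$ is short. Then $\hat w_k=w_k$ by (e). Let $k_1<\dots<k_l$ be the terminal indices, and let $j\ge2$. We check that (3.9) applies to $k=k_j$ with $A=\hat a_{k_{j-1}}$. This is already known if $k-1$ is long. If $k-1$ is short, then $k_{j-1}$ is the last long index before $k$, and (e) at $k-1$ gives

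$$
e_k\le Ca_{k-1}\max\{a_{k-2},a_{k-1}\}\le Ca_{k-1}a_{k_{j-1}}.
$$

We also have $\chi(v)\ge\frac12(1+\log v)$. Indeed, the right side is nonpositive for $\log v\le-1$, and otherwise $\chi(v)\ge v/2$. Since $\sqrt R\le\hat a_k\le K$, it follows that

$$
\sum_{j=2}^l\hat w_{k_j}\ge c\,\Gamma_b\sum_{j=2}^l\Big(1+\log\frac{\hat a_{k_j}}{\hat a_{k_{j-1}}}\Big)\ge c\,\Gamma_b\Big(l-1-\log\frac K{\sqrt R}\Big).
$$

A maximal run of long indices contains at most two indices that are not inner, and it is followed by at most two short indices. Every such run, except possibly the last, ends at a terminal index. Thus $|J|$ is at most $4l+C$ plus the number of inner indices. This proves the bound with $\Gamma_b$ in place of $\Gamma$. The two choices of $b$ give $\Gamma_b\ge\min\{R^{3/2},\epsilon R^{1/3}\}$ and $\Gamma_b=R^{5/3}$, respectively. □

We can now prove the upper bounds.

**Theorem 1.** *Suppose that Assumption Bounded holds for a run of Algorithm LSQCQP. Let $0<\epsilon\le1$ and $k\ge1$.*

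(i) *If $\varrho<1$, then $E(x_k)\le Ck^{-2}$, where $C$ may also depend on $\varrho$ and $\bar M$.*

(ii) *If $\varrho=1$ and $\bar M=1$, then $N(\epsilon)\le C\epsilon^{-1/2}$ and $E(x_k)\le Ck^{-3/2}$.*

(iii) *If $\varrho=1$, then any $\lceil C\bar M/\epsilon\rceil$ consecutive iterates include one with $E\le\epsilon$.*

*Proof.* Since $E(x_k)\le Ce_k$, it suffices to prove the statements for $e_k$.

(i) Here the constants may depend on $\varrho$ and $\bar M$. By (a) and the monotonicity of $R_k$,

$$
R_k-e_{k+1}\ge(1-\varrho)(R_k-e_k)+cw_k,\qquad R_k-e_{j+1}\ge(1-\varrho)(R_k-e_j)\quad(j>k).
$$

Hence $R_k-R_{k+\bar M+1}\ge c(R_k-e_k+w_k)$. For $R\in\{1,3/4,(3/4)^2,\dots\}$, let $I=\{k\mid 3R/4<R_k\le R\}$. Summing over $I$ gives

$$
\sum_{k\in I}(R_k-e_k+w_k)\le CR.
$$

So at most $C$ indices of $I$ satisfy $e_k\le R/2$. The others form at most $C$ sets of consecutive indices. Lemma 5 applies to their finite subintervals with $\epsilon=R/2$ and $\Gamma\ge R^{3/2}/2$. Thus $|I|\le CR^{-1/2}$. Summing over $R$, we find that $R_k>\epsilon$ for at most $C\epsilon^{-1/2}$ indices. Therefore $e_k\le R_k\le Ck^{-2}$.

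(ii) Now $R_{k+2}=\max\{e_{k+1},e_{k+2}\}$, so (a) gives $R_k-R_{k+2}\ge c\hat w_k$. Let $N\le\infty$ be the first index with $e_N\le\epsilon$. For $R\in\{1,1/2,1/4,\dots\}$, put $J=\{k<N\mid R/2<R_k\le R\}$. This set is empty unless $R>\epsilon$. It satisfies $\sum_{k\in J}\hat w_k\le CR$, and Lemma 5 gives

$$
|J|\le C\min\{R^{-2/3},\ R^{-1/2}+R^{2/3}/\epsilon\}.
$$

We use the first bound for $R\ge\epsilon^{3/4}$ and the second for $\epsilon<R<\epsilon^{3/4}$. Each of the resulting geometric sums is at most $C\epsilon^{-1/2}$, so $N\le C\epsilon^{-1/2}$.

If we drop the restriction $k<N$ and use Lemma 5 with $\epsilon=0$, we still get $|J|\le CR^{-2/3}$. This yields $R_k\le Ck^{-3/2}$.

(iii) Let $I$ be a set of consecutive indices on which $e_k>\epsilon$. We claim that

$$
e_{k+1}\le R_k-c\min\{R_k^2,\ \epsilon R_k^{2/3}\}\qquad(k\in I).\tag{3.10}
$$

Suppose first that $e_k\ge R_k/2$. If $a_k\le c_0\sqrt{e_k}$, then (d) and (e) give $e_{k+1}\le e_k-ce_k^2$. Otherwise (c) and (d) give $w_k=a_{k-1}(s_ka_k)\ge ce_k^2$, and we apply (a).

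Suppose next that $e_k<R_k/2$. We may assume $e_{k+1}>3R_k/4$. Then (b) gives $s_k\ge cR_k^{1/3}$, so $w_k\ge a_{k-1}s_k^2\ge c\epsilon R_k^{2/3}$ by (d). With (a), this proves (3.10).

While $k\in I$ and $R/2<R_k\le R$, every $\bar M+1$ iterations thus reduce $R_k$ by at least $c\min\{R^2,\epsilon R^{2/3}\}$. There are consequently at most $C\bar M(R^{-1}+R^{1/3}/\epsilon)$ such indices. Summing over $R=2^{-j}>\epsilon$ gives $|I|\le C\bar M/\epsilon$. □

By continuity of $E$, every accumulation point is optimal in cases (i) and (ii), and at least one is optimal in case (iii).

## §4. Worst-case examples

In this section the subproblems are solved exactly, which (2.1) always allows.

Replace $f(x)$ and $g_i(x)$ by $vf(x/u)$ and $vg_i(x/u)$, where $u,v>0$, and multiply $x_0$ and $\bar x$ by $u$. A run with parameters $(t,\delta_0)$ becomes a run with parameters $(tv/u^3,\delta_0v/u^2)$, with the same $\gamma_k,\lambda_{k+1},r_k$ and $\alpha_k$. We may therefore choose convenient values of $t$ and $\delta_0$ in each example.

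Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1/8]$ and $S=1$ on $[1/4,\infty)$. Prescribing an orbit and then interpolating a function is a familiar way to build counterexamples for Newton's method; see Jarre and Toint [9].

The next theorem shows that the bounds on $N(\epsilon)$ in Theorem 1 have the right order.

**Theorem 2.** *Fix the parameters of Algorithm LSQCQP. There are constants $K$ and $c>0$ for which the following hold, with all runs satisfying Assumption Bounded with this $K$.*

(i) *For every sufficiently small $\epsilon$, there are a problem with $n=2$ and a starting point such that $N(\epsilon)\ge c\epsilon^{-1/2}$.*

(ii) *Let $\varrho=1$ and $\bar M\ge2$. For every sufficiently small $\epsilon$, there are a problem with $n=1$ and a starting point such that $N(\epsilon)\ge c\epsilon^{-1}$.*

(iii) *Let $\varrho=1$ and $\bar M\ge2$. There are a problem with $n=1$ and a starting point for which $\{x_k\}$ has a nonoptimal accumulation point.*

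*Proof.* In all three examples the constraints describe a box centered at $\bar x=0$, so Remark 1 applies. They are inactive in the iterations that we consider. Thus $\lambda_{k+1}=0$, $d_k=-B_k^{-1}\nabla f(x_k)$, and $d_k^TG_kd_k=-\nabla f(x_k)^Td_k$. If $f$ is quadratic on the segment from $x_k$ to $x_k+d_k$, the unit step is accepted because $\nu<1/2$.

(i) Take $t=\delta_0=1$ and $\eta=4\epsilon$. Minimize $f(y,z)=\frac12y^2-\eta z$ on $[-1,1]^2$, starting from $(\sqrt\eta,0)$.

We have $d_0=(-\sqrt\eta/2,\eta)$, so $\sqrt\eta/2\le a_0\le\sqrt\eta$. Next, $a_1\le\sqrt\eta/2+\eta/a_0\le3\sqrt\eta$. Since $f$ is quadratic, $\nabla f(x_{k+1})=-\delta_kd_k$. Hence $\delta_{k+1}a_{k+1}\le\delta_ka_k$, that is, $a_{k+1}\le a_{k-1}$.

Thus $a_k\le3\sqrt\eta$. For $k\le1/(6\sqrt\eta)$, the iterate $(y_k,z_k)$ satisfies $0\le y_k\le\sqrt\eta$ and $0\le z_k\le1/2$. Therefore $E(x_k)\ge\eta/2>\epsilon$.

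(ii) Take $t=\delta_0=1$, $\eta=64\epsilon$ and $\mu=12\eta^2$. Minimize on $[-2,2]$, starting from $x_0=1$, a function with

$$
f'(x)=(1-S(x))(\mu x-\eta)+S(x).
$$

For small $\eta$, this function is convex, and its first three derivatives are bounded on $[-2,2]$ independently of $\eta$. On this interval $f'\ge-2\eta$, and $f'\le-\eta/2$ for $x\le1/8$. Consequently,

$$
E(x)\ge\eta/32\quad\text{if }|x|\le1/16\text{ or }1/2\le x\le2.\tag{4.1}
$$

Put $X_j=x_{3j}$ and $U_j=a_{3j}$, so that $X_0=U_0=1$. Suppose that $|X_j-1|\le0.01$ and $|\log U_j|\le0.01$. We follow three iterations.

*First iteration.* Since $f'(X_j)=1$, the trial point is $Y=X_j-U_j$, and $|Y|\le0.03$. It is accepted because

$$
f(X_j)-f(Y)\ge X_j-\tfrac14-2\eta\ge0.7>\nu U_j.
$$

*Second iteration.* The direction is $u=(\eta-\mu Y)/(\mu+U_j)\in[0.9\eta,1.1\eta]$. The step stays in the region where $f$ is quadratic, so it is accepted. We have $|Y+u|\le1/16$ and $-f'(Y+u)=U_ju$.

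*Third iteration.* The direction is

$$
V=\frac{U_ju}{\mu+u}=\frac{U_j}{1+\mu/u},\qquad 10.9\eta\le\frac\mu u\le13.4\eta.
$$

Hence $10\eta\le U_j-V\le14\eta$. The trial point $X'=Y+u+V$ satisfies $8\eta\le X_j-X'\le14\eta$. Since $\bar M\ge2$, the point $X_j$ is still in the memory. The unit step is accepted because

$$
f(X')\le f(X_j)-8\eta,\qquad d_k^TG_kd_k=U_juV\le1.2\eta.
$$

Thus $X_{j+1}=X'$ and $U_{j+1}=1/V=(1+\mu/u)/U_j$. Each of $|X_j-1|$ and $|\log U_j|$ grows by at most $14\eta$ in one cycle. The pattern therefore persists for $j\le1/(1400\eta)$. By (4.1), all iterates in these cycles have $E\ge2\epsilon$.

(iii) Put $X(y)=1+4y-\frac43y^2$ and $U(y)=X(y)-y$. Note that

$$
X(y/2)=X(y)-2y+y^2.
$$

Since $X$ is invertible near $y=0$, the linear differential equation

$$
\Phi(X(y))=U(y)\{\Phi'(X(y))+U(2y)\},\qquad\Phi(1)=2,
$$

defines a smooth function $\Phi$ near $1$, with $\Phi'(1)=1$. After shrinking its domain, extend $\Phi$ to a smooth nondecreasing function on $[1/4,\infty)$ with values at least $3/2$.

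Let $y_j=2^{-j}\xi$ with $\xi>0$ small. Define an odd nondecreasing function $f'$ by

$$
f'=\Phi\ \text{ on }[1/4,\infty),\qquad f'=y_j^2U(y_j)\ \text{ on }[y_j-y_j^2,\,y_j]\quad(j\ge0).
$$

Fill the gaps $[y_{j+1},y_j-y_j^2]$ with rescaled copies of $S$, and fill $[y_0,1/4]$ smoothly. The $j$-th gap has length at least $y_j/4$, and $f'$ rises by at most $2y_j^2$ across it. Hence $f''=O(y_j)$ and $f'''=O(1)$ there. So $f$ is even and convex, has a Lipschitz Hessian on $[-2,2]$, and has the unique minimizer $0$.

Minimize $f$ on $[-2,2]$ with $t=1$, $\delta_0=U(2\xi)$ and $x_0=X(\xi)$. Suppose that $x_k=X(y)$ and $\delta_k=U(2y)$, where $y=y_j$. The next three directions are $-U(y)$, $-y^2$ and $-U(y)$. They lead through

$$
X(y)\ \longrightarrow\ y\ \longrightarrow\ y-y^2\ \longrightarrow\ -X(y/2),
$$

and the following shift is $U(y)$.

All three unit steps are accepted when $\xi$ is small. The first reduces $f$ by at least $9/8$, while the required reduction $\nu\Phi(X(y))U(y)$ is close to $2\nu<1$. Along the second, $f$ is affine. For the third, $X(y)$ is in the memory, and

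$$
f(X(y))-f(X(y/2))\ge\tfrac32(2y-y^2)>\nu y^2U(y)^2.
$$

By symmetry and induction, $x_{3j}=(-1)^jX(y_j)$. So $1$ and $-1$ are accumulation points, and neither is optimal. □

**Remark 2.** The max rule can also increase the order of the number of merit function evaluations. By Lemma 4 (c) and (d), $\alpha_k\ge c\sqrt{e_k}$. The monotone method therefore reaches accuracy $\epsilon$ with $O(\epsilon^{-1/2}\log(1/\epsilon))$ evaluations. In Theorem 2 (ii), the max rule needs $\Omega(\epsilon^{-1})$ evaluations, although it accepts the unit step throughout those iterations.

Finally, we turn to the objective-only rule.

**Theorem 3.** *Replace (2.2) by (2.3) in Algorithm LSQCQP, and fix any parameters with $\bar M\ge1$. There are a smooth convex problem with $n=m=1$ and a starting point for which Assumption Bounded holds and the iterates alternate forever between two nonoptimal points.*

*Proof.* Take $t=\delta_0=1$, $r=\max\{r_{-1},\omega\}$ and $\xi=1-2\nu$. Define $f$ and $g=g_1$ by

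$$
f'(x)=2S(x/\xi)-1,\qquad g'(x)=-\frac8r(1-S(x)),\qquad g(0)=\frac1{2r}.
$$

Both functions are convex, $f$ is coercive, and $g$ is a negative constant on $[1/4,\infty)$. Take $\bar x=1/2$ and $x_0=1$. The point $0$ is infeasible. The point $1$ is not optimal, since $g(1)<0$ and $f'(1)=1$. Moreover,

$$
f(1)-f(0)\ge1-\xi/2=\tfrac12+\nu.
$$

Both Hessians vanish at $0$ and $1$. With $\delta_k=1$, the subproblem gives $d_k=-1$ at the point $1$ and $d_k=1$ at the point $0$. Its constraint is inactive in both cases. Hence $\lambda_{k+1}=0$, $r_k=r$, $d_k^TG_kd_k=1$ and $\delta_{k+1}=1$.

At the point $1$, the unit step satisfies (2.3) because $\theta_r(0)=f(0)+\frac12\le f(1)-\nu$. At the point $0$, the previous iterate is $1$. So the right side of (2.3) for $\alpha=1$ is $f(1)+\frac12-\nu$, which exceeds $\theta_r(1)=f(1)$. The iterates are therefore $1,0,1,0,\dots$ □

This run has $B_k=1$ for all $k$, and it satisfies Assumption Global of [10] when the tolerances there are small. Theorem 3 of [10] asserts that Algorithm NISQCQP2 has an optimal accumulation point under that assumption. Its proof uses, in (3.10) of that paper, the inequality

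$$
\max_jf(x_{k-j})+rp(x_k)\le\max_j\theta_r(x_{k-j}),
$$

which fails here at every odd $k$. The example does not affect the corresponding statement for Algorithm NISQCQP1.

## §5. Concluding remarks

Under the Slater condition and Assumption Bounded, we have found the worst-case order of the inexact SQCQP method with the shift $t\|d_{k-1}\|$ for each memory length. With a monotone search, the lagged shift gives the same order as cubic regularization. With the max rule, two remembered iterates are enough to square the iteration count. The cause is that a step taken from a nearly flat region can return almost to a remembered value while the Armijo term charges very little for it. Any fixed $\varrho<1$ in (2.2) prevents this loss at no extra cost per iteration.

Our bounds are sharp in $\epsilon$ only, and we have not optimized their dependence on $K$, $t$ or $\bar M$. For $\varrho=1$ and $\bar M=1$, we do not know whether the last-iterate bound $O(k^{-3/2})$ can be improved. It also remains open whether boundedness of the directions can be dropped from (B1).

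## References

[1] K. Amini, M. Ahookhosh and H. Nosratipour, An inexact line search approach using modified nonmonotone strategy for unconstrained optimization, *Numerical Algorithms.* **66** (2014), 49–78.

[2] C. Cartis, Ph.R. Sampaio and Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, *Optimization.* **64** (2015), 1349–1361.

[3] N. Doikov and Yu. Nesterov, Optimization methods for fully composite problems, arXiv:2103.12632 (2021).

[4] N. Doikov and Yu. Nesterov, Gradient regularization of Newton method with Bregman distances, arXiv:2112.02952 (2021).

[5] M. Fukushima, Z.Q. Luo and P. Tseng, A sequential quadratically constrained quadratic programming method for differentiable convex minimization, *SIAM Journal on Optimization.* **13** (2003), 1098–1119.

[6] G.N. Grapiglia and E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072 (2019).

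[7] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM Journal on Numerical Analysis.* **23** (1986), 707–716.

[8] F. Hamad and O. Hinder, An adaptive interior-point method with backtracking line search for convex constrained optimization, arXiv:2607.12318 (2026).

[9] F. Jarre and Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, *Mathematical Programming.* **158** (2016), 23–34.

[10] A. Kato, Inexact sequential quadratically constrained quadratic programming methods with nonmonotone line searches for convex programming, *SUT Journal of Mathematics.* **48** (2012), 171–197.

[11] A. Kato, Y. Narushima and H. Yabe, Global and superlinear convergence of inexact sequential quadratically constrained quadratic programming method for convex programming, *Pacific Journal of Optimization.* **8** (2012), 609–629.

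[12] K. Mishchenko, Regularized Newton method with global $O(1/k^2)$ convergence, arXiv:2112.02089 (2021).

[13] Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, *Mathematical Programming.* **108** (2006), 177–205.
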